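# A Logarithmic Lower Bound for the Optimal Margin Method with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the leave-one-out theory of support vector machines survives when the soft margin is removed. The kernel is Gaussian, with a fixed bandwidth and no bias term. We construct noise-free problems in the plane that consist of a circle and four very close points of small total probability $\epsilon$. On these problems the soft margin machine has expected error $O(\epsilon+1/n)$, while the optimal (hard) margin machine has expected error $(2+o(1))/\ln n$ over an arbitrarily long range of sample sizes $n$. We prove a matching upper bound $O(\epsilon+1/\ln n)$ for noise-free problems in which all but a fraction $\epsilon$ of the data has a positive margin and a bounded density on a ball or a sphere. It follows that the optimal margin method is consistent for every noise-free problem on $R^d$ whose inputs have a density.

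## 1 Introduction

When labels are a deterministic function of the inputs, a support vector machine with a Gaussian kernel can separate every training set. It is then natural to drop the slack variables and maximize the margin. The classical justification of this choice needs a positive margin for the whole distribution. It gives no guarantee when the two classes touch.

Zhang (2003) treated such problems by leave-one-out analysis. He showed that a soft margin machine with a fixed penalty $C$ learns every problem whose hinge risk can be made arbitrarily small. His bound deteriorates as $C$ grows, and he remarked, without giving an example, that the optimal margin method $C=\infty$ need not be consistent. We study how far his bound can be extended toward $C=\infty$ for the Gaussian kernel.

Our main result is a lower bound. Take $n$ random positive examples on a circle, and add four suitably chosen points near its center. These points do not depend on the random examples or on the test point. They raise the expected error of the optimal margin method from zero to $(2+o(1))/\ln n$. We turn this into a single noise-free distribution on which, for infinitely many $n$, the soft margin error is at most $\ln n/n$ and the optimal margin error is at least $1/\ln n$.

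We then show that the order $1/\ln n$ is the worst possible when the well separated part of the data has a bounded density on a ball or a sphere, whatever the remaining data may be. Hence, for noise-free problems with a density, consistency requires no upper limit on $C$. We do not settle consistency for general singular distributions in dimension two or more.

Section 2 introduces the method and discusses earlier work. Section 3 counts support vectors on a circle. The lower bounds are derived in Section 4 and the upper bounds in Section 5. Section 6 is a summary, and four technical proofs are given in the appendices.

## 2 The optimal margin method and related works

Let $K(x,x')=\exp(-|x-x'|^2/2)$ on $R^d$, and let $H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. Other fixed bandwidths are covered by rescaling the inputs. The data $(x_i,y_i)$ are drawn independently from a distribution $P$. We always assume that $P$ is *noise-free*: the label $y\in\{\pm1\}$ is a measurable function of $x$. For $0<C<\infty$, the support vector machine is

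$$\hat p=\arg\min_{p\in H}\Big[C\sum_{i=1}^n(1-y_ip(x_i))_++\frac12\|p\|^2\Big].\tag{1}$$

In the notation of Zhang (2003), $C=c_n/n$. The optimal margin method, written $C=\infty$, minimizes $\|p\|$ subject to $y_ip(x_i)\ge1$ for all $i$. In both cases

$$\hat p=\sum_i\alpha_iy_iK(x_i,\cdot),\qquad 0\le\alpha_i\le C,\tag{2}$$

where $\alpha_i=0$ if $y_i\hat p(x_i)>1$, and $\alpha_i=C$ if $y_i\hat p(x_i)<1$. The coefficients are unique once repeated inputs are given equal weights. We call $x_i$ a *support vector* if $\alpha_i>0$, and a *margin vector* if also $y_i\hat p(x_i)=1$.

Let $Q(C,n)$ be the probability that $y\hat p(x)\le0$, taken over $n$ training examples and an independent test example. Deleting an example with $\alpha_i=0$ does not change $\hat p$. Therefore

$$Q(C,n-1)\le\frac1n\,E\,\#\{i\le n:\alpha_i>0\}.\tag{3}$$

For finite $C$, Corollary 6.2 of Zhang (2003) gives

$$Q(C,n-1)\le(\max(1,C)+C)\inf_{p\in H}\Big[E(1-yp(x))_++\frac{\|p\|^2}{2Cn}\Big].\tag{4}$$

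If a fixed $p$ has margin one on all but a fraction $\epsilon$ of the data, then (4) is $O(\epsilon+1/n)$ for fixed $C$. Our question is what replaces this rate at $C=\infty$.

The standard bounds for $C=\infty$ have order $\|\hat p\|^2/n$. They go back to Vapnik (1998), and a sharp high-probability version is due to Hanneke and Kontorovich (2026). A single close pair of oppositely labeled points makes them vacuous. Steinwart (2001) proved consistency of the optimal margin method when the classes are a positive distance apart. Chen et al. (2004) allow zero margin, but use a soft margin. Steinwart (2003) showed that, under suitable regularization, the fraction of support vectors for the Gaussian kernel tends to twice the Bayes error.

The negative results that we know have other causes. Those of Belkin et al. (2018), Rakhlin and Zhai (2019) and Haas et al. (2023) use label noise. Hsu et al. (2021) obtain many support vectors when the effective dimension exceeds the sample size. Closest in spirit, Blum et al. (2021) mislead a linear support vector machine with correctly labeled points, which are chosen with knowledge of the test point. Our example has no noise, lives in the plane, and uses independent sampling only.

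The example is connected with positive quadrature. Rules on scattered nodes were constructed by Mhaskar et al. (2001), and rules on random nodes are studied by Hayakawa et al. (2022) and Neumayer et al. (2026). Here we need the exact asymptotic degree that random nodes on a circle support, and the number of nonzero weights in the optimal rule.

## 3 Kernel representation and support vectors on a circle

### 3.1 Kernel representation

Put $\gamma(x)=e^{-|x|^2/2}$. The space $H$ consists of the functions $f=\gamma F$, where $F=\sum_\beta a_\beta x^\beta$ and $\|f\|^2=\sum_\beta\beta!\,a_\beta^2<\infty$ (Steinwart and Christmann, 2008, Section 4.4). Write $|F|_1=\sum_\beta|a_\beta|$. This norm is submultiplicative. For a polynomial of degree at most $k$,

$$\|\gamma F\|\le\sqrt{k!}\,|F|_1.\tag{5}$$

Let $F_k$ be the Taylor polynomial of degree $k$. The Cauchy–Schwarz inequality gives $|F-F_k|^2\le\|f\|^2\sum_{j>k}|x|^{2j}/j!$. On a fixed bounded set, and for all large $k$, we thus have

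$$|F-F_k|\le k^{-k/3}\|f\|.\tag{6}$$

Let $A$ be a ball in $R^d$, or a sphere in $R^d$ with $d\ge2$. By translation invariance we may center it at the origin. Let $\mu$ be its uniform probability measure, and let $\kappa\in\{d,d-1\}$ be its dimension. Polynomials of degree at most $k$, restricted to $A$, form a space of dimension at most $2(k+1)^\kappa$.

There is a constant $B=B(A)$ with the following properties. Balls of radius $r$ have $\mu$-measure at most $Br^\kappa$. For $E\subset A$ and $\deg F\le k$, the Remez inequality holds:

$$\sup_A|F|\le(B/\mu(E))^{2k}\sup_E|F|.\tag{7}$$

For a ball this is due to Brudnyi and Ganzburg (1973), and for a circle see Nazarov (1994). For a sphere, use polar coordinates about a maximum point of $|F|$. Some great circle through that point meets $E$ in a fraction at least a constant times $\mu(E)$, so the circle case applies. Finally, the projection of $A$ on the first $\kappa$ coordinates contains a cube. For a polynomial $q$ of degree at most $k$ in these coordinates, the usual coefficient bound gives

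$$|q|_1\le B^k\sup_A|q|.\tag{8}$$

We also use the negative association of multinomial counts (Joag-Dev and Proschan, 1983). If $J$ disjoint sets each have probability at most $\rho$, then a sample of size at most $n$ meets all of them with probability at most

$$\exp(-J(1-\rho)^n).\tag{9}$$

### 3.2 The number of support vectors

Let $z_1,\dots,z_n$ be independent uniform points on the complex unit circle, and put $\nu=n/\ln n$. For a probability measure $\sigma$ on the circle, write $\hat\sigma_j=\int z^j\,d\sigma$. The next lemma is proved in Appendix A.

**Lemma 3.1** *Fix $\eta\in(0,1)$. With probability tending to one, some probability measure on $\{z_1,\dots,z_n\}$ has $\hat\sigma_j=0$ for all $1\le j\le(1-\eta)\nu$.*

**Theorem 3.1** *Let $\lambda_j>0$ satisfy $\ln\lambda_j\sim-j\ln j$. Let $\sigma$ be the unique probability measure on $\{z_1,\dots,z_n\}$ that minimizes*

$$\mathcal E(\sigma)=\sum_{j\ge1}\lambda_j|\hat\sigma_j|^2,$$

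*and let $S_n$ be its number of atoms. Then $S_n/\nu\to2$ in probability and in mean.*

*Proof.* Fix $\eta\in(0,1/10)$. Since $\nu\ln\nu\sim n$, both $\min_{j\le t\nu}\lambda_j$ and $\sum_{j>t\nu}\lambda_j$ equal $e^{-(t+o(1))n}$ for each fixed $t>0$.

We first exclude coincidences. With probability at least $1-e^{-\eta n/2+o(n)}$, every index set $I$ of size at most $3\nu$ has two properties:

(i) all $|I|+1$ coefficients of $\prod_{i\in I}(z-z_i)$ have modulus at least $e^{-\eta n}$;

(ii) $\prod_{j\in I\setminus\{i\}}|z_i-z_j|\ge e^{-\eta n}$ for all $i\in I$.

Indeed, for uniform $z$ we have $E|a+bz|^{-1/2}\le c_0\max(|a|,|b|)^{-1/2}$, with an absolute constant $c_0\ge1$. Adding one factor at a time shows that each quantity $X$ in (i) or (ii) satisfies $E|X|^{-1/2}\le c_0^{|I|}=e^{o(n)}$. There are $e^{o(n)}$ such quantities, so Markov's inequality proves the claim.

For the lower bound, Lemma 3.1 gives $\mathcal E(\sigma)\le e^{-(1-\eta+o(1))n}$ with probability tending to one. Hence

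$$|\hat\sigma_j|\le e^{-(2\eta+o(1))n}\qquad(1\le|j|\le(1-5\eta)\nu).$$

Suppose that $\sigma$ has $s\le2(1-5\eta)\nu-2$ atoms, indexed by $I$. The function $z^{-\lfloor s/2\rfloor}\prod_{i\in I}(z-z_i)$ has $\sigma$-integral zero, and its nonzero frequencies lie in the displayed range. Its constant coefficient therefore has modulus at most $2^se^{-(2\eta+o(1))n}$. This contradicts (i).

For the upper bound, put $a=\pi(1-\eta)/\nu$ and apply (9) to $\lfloor\nu\rfloor$ disjoint arcs of angle $2a$. Except with probability $\exp(-n^{\eta+o(1)})$, one of them is empty. Rotate it to $|\theta|<a$. With $N=\lceil(1+2\eta)\nu\rceil$, consider the Fejér–Korovkin kernel

$$V(\theta)=c\,\frac{\cos^2(N\theta/2)}{(\cos\theta-\cos(\pi/N))^2},$$

where $c$ makes its mean one. It is a nonnegative trigonometric polynomial of degree $N-2$. The product $V(\theta)(\cos\theta-\cos(\pi/N))$ has degree $N-1$ and vanishes at $N$ equally spaced points, so its mean is zero. Thus

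$$\psi(\theta)=V(\theta)(\cos\theta-\cos a)$$

has mean $\cos(\pi/N)-\cos a$, which is positive and of order $\nu^{-2}$. Its Fourier coefficients have modulus at most $2$, and $\psi\le0$ on the sample. It follows that $|\hat\sigma_{j_0}|\ge n^{-4}$ for some $1\le j_0<N$.

By optimality, $\sum_{j\ge1}\lambda_j\mathrm{Re}(\overline{\hat\sigma_j}z^j)$ takes the same value at all atoms of $\sigma$. Subtract this value, truncate at degree $L=\lceil(1+4\eta)\nu\rceil$, and multiply by $z^L$. We obtain a polynomial of degree at most $2L$ whose modulus at every atom is at most $e^{-(1+4\eta+o(1))n}$. If there were $2L+1$ atoms or more, Lagrange interpolation and (ii) would bound all its coefficients by $e^{-(1+3\eta+o(1))n}$. But one coefficient has modulus

$$\tfrac12\lambda_{j_0}|\hat\sigma_{j_0}|\ge e^{-(1+2\eta+o(1))n}.$$

Hence $S_n\le2L$ with probability $1-o(1/n)$. Since $S_n\le n$ and $\eta$ is arbitrary, both assertions follow. □

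As an illustration, label the circle positive and add one negative point at its center. For a given total weight on the circle, the optimal margin dual problem is the minimization in Theorem 3.1. Its $\lambda_j$ are proportional to the Fourier coefficients of $e^{\cos\theta}$, namely

$$I_j=\sum_{r\ge0}\frac{2^{-j-2r}}{r!\,(j+r)!}.$$

So this problem has $(2+o(1))n/\ln n$ support vectors on average, although its margin is bounded below.

## 4 Leave-one-out lower bounds

We now modify the center so that (3) becomes an equality in the limit: every support vector on the circle becomes a leave-one-out error.

Let $d\ge2$, and let $u_0,\dots,u_d$ be the vertices of a regular simplex inscribed in the unit sphere. For $0<\delta<1$, define the $d+2$ labeled points

$$\Gamma_\delta=\{(0,+1),(\delta u_0,-1),\dots,(\delta u_d,-1)\}.$$

Let $H_1$ be the subspace of $H$ on which $f(0)$, $\nabla f(0)$ and $\Delta f(0)$ vanish. On the unit sphere its reproducing kernel is

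$$K_1(x,x')=e^{-1}\Big(e^t-1-t-\frac1{2d}\Big),\qquad t=x\cdot x'.$$

It is strictly positive definite there, because $H_1$ contains $\gamma|x|^4F$ for every polynomial $F$. The following limit is proved in Appendix B.

**Lemma 4.1** *Let $x_1,\dots,x_n$ lie on the unit sphere and have label $+1$. Let $\hat p_\delta$ be the optimal margin solution for these examples together with $\Gamma_\delta$. Let $g$ be the element of $H_1$ of least norm with $g(x_i)\ge1$ for all $i$. As $\delta\to0$,*

$$\delta^2\hat p_\delta\to f_*=2e^{-1/2}g-2|x|^2\gamma\quad\text{in }H.$$

*On the unit sphere, $f_*=2e^{-1/2}(g-1)$.*

Write $\|\sigma\|_*^2=\iint K_1\,d\sigma\,d\sigma$, so that $\|\sigma\|_*$ is the norm of $\sigma$ as a functional on $H_1$. By duality, $g=\|g\|^2\int K_1(x,\cdot)\,d\sigma(x)$, where $\sigma$ minimizes $\|\sigma\|_*$ among probability measures on the sample. Let $S_n$ be its number of atoms.

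**Lemma 4.2** *For independent uniform points $x_1,\dots,x_n,x$ on the unit sphere,*

$$\Pr(g(x)<1)=\frac{E\,S_{n+1}}{n+1}.$$

*If $d=2$, this equals $(2+o(1))/\ln n$, and $\Pr(g(x)=1)=0$. For every $d\ge2$, it is at least $c/\ln n$ for large $n$, where $c>0$ depends only on $d$.*

*Proof.* Consider $n+1$ points. If $x_i$ is not an atom, deleting it leaves the solution unchanged. Conversely, if the solution without $x_i$ is at least one at $x_i$, then it solves the full problem. Uniqueness of the kernel expansion then shows that $x_i$ is not an atom. Averaging over $i$ proves the identity.

For $d=2$, we have $K_1=\mathrm{const}+\sum_{j\ge1}\lambda_j\cos j\theta$, where $e\lambda_1=2I_1-1>0$ and $e\lambda_j=2I_j$ for $j\ge2$. Thus $\|\sigma\|_*^2=\mathrm{const}+\mathcal E(\sigma)$, and Theorem 3.1 applies. Since $\sigma$ is not uniform, the analytic function $g$ is not constant on the circle. It equals one at only finitely many points.

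For general $d$, rotation invariance gives $\|\sigma\|_*^2=\|\mu\|_*^2+\|\sigma-\mu\|_*^2$. Mhaskar et al. (2001) show that a finite set of covering radius at most $c(d)/r$ carries a nonnegative quadrature rule exact to degree $r$. With probability tending to one, the sample has covering radius $O(\nu^{-1/(d-1)})$. We may then take $r$ of order $\nu^{1/(d-1)}$, and (6) gives $\|\sigma-\mu\|_*\le2r^{-r/3}$.

Let $k=\lfloor r/4\rfloor$. If $S_n<\binom{k+d-1}{d-1}$, some polynomial $q$ of degree at most $k$ in $d-1$ coordinates vanishes on all atoms and has $|q|_1=1$. By (5), the function $\gamma|x|^4q^2\in H_1$ has norm at most $k^ke^{O(k)}$. By (7) and (8), its $\mu$-integral is at least $e^{-O(k)}$. Hence $k^{-k}e^{-O(k)}\le2r^{-r/3}$, which is false for large $n$. So $S_n$ is at least a constant times $\nu$. □

Let $P_{\epsilon,\delta}$ draw a uniform point of the unit sphere, labeled $+1$, with probability $1-\epsilon$. With probability $\epsilon$, let it draw a uniform element of $\Gamma_\delta$.

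**Theorem 4.1** *Under $P_{\epsilon,\delta}$ we have $Q(1,n)\le6\epsilon+3/n$ for all $n$. On the other hand, fix $d\ge2$ and $\eta>0$. For every sufficiently small $\epsilon$ and every $n_1$, all sufficiently small $\delta$ satisfy*

$$\frac{2-\eta}{\ln n}\le Q(\infty,n)\le\frac{2+\eta}{\ln n}\quad(d=2),\qquad Q(\infty,n)\ge\frac{c_d}{\ln n}\quad(d\ge3),$$

*simultaneously for all $n$ with $\epsilon^{-1}\ln(1/\epsilon)\le n\le n_1$. Here $c_d>0$ depends only on $d$.*

*Proof.* The function $p=e^{1/2}\gamma$ has $\|p\|^2=e$ and is at least one on the positive examples. Its hinge loss on the negative examples is below $3$. Now (4) gives the first assertion.

As $\epsilon\to0$, two events have probability $o(1/\ln n)$, uniformly for $n\ge\epsilon^{-1}\ln(1/\epsilon)$. The first is that the sample misses a point of $\Gamma_\delta$; its probability is at most $(d+2)e^{-n\epsilon/(d+2)}$. The second is that the number $n'$ of examples on the sphere is below $(1-\sqrt\epsilon)n$; its probability is $O(1/n)$ by Chebyshev's inequality.

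Outside these events, the points of $\Gamma_\delta$ are classified correctly. Given $n'$, Lemma 4.1 shows that as $\delta\to0$, every limit point of the expected error on the sphere lies between $\Pr(g(x)<1)$ and $\Pr(g(x)\le1)$. Apply Lemma 4.2. Only finitely many values of $n'$ occur, so one threshold for $\delta$ serves all $n\le n_1$. □

In the plane, the soft margin error is thus at most $9\epsilon$ from $n=1/\epsilon$ onward. The optimal margin error can still exceed $9\epsilon$ at $n=\lfloor e^{1/(9\epsilon)}\rfloor$. The separation also occurs for a fixed distribution.

**Corollary 4.1** *There is a noise-free distribution on the closed unit disc such that, for infinitely many $n$,*

$$Q(1,n)\le\frac{\ln n}{n}\qquad\text{and}\qquad Q(\infty,n)\ge\frac1{\ln n}.$$

*Proof.* We first examine $f_*$ near the origin. We have $\|g\|\le e^{1/2}\||x|^4\gamma\|$. In complex notation, the quadratic part of the kernel of $H_1$ is $\frac14\mathrm{Re}(z^2\bar z'^2)$. Hence $|g(x)|=O(|\hat\sigma_2||x|^2+|x|^3)$ on the disc. Comparing $\sigma$ with the empirical measure gives $\lambda_2E|\hat\sigma_2|^2\le\sum_j\lambda_j/n$. So there is an absolute $\delta_0\in(0,1)$ such that, with probability $1-O(1/n)$,

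$$f_*(x)<0\quad\text{for }0<|x|\le\delta_0.\tag{10}$$

When (10) holds, adding finitely many fixed negative examples in this region leaves $\hat p_\delta$ unchanged for small $\delta$.

We choose $n_1,\delta_1,n_2,\delta_2,\dots$ in this order, with $\delta_0>\delta_1>\cdots$. Give the origin probability $0.1$ and label $+1$. Spread probability $\epsilon_k=\sqrt{\ln n_k}/n_k$ equally over the triple $\{\delta_ku_j\}$, with label $-1$. Put the remaining probability uniformly on the circle, with label $+1$. Let $n_k$ grow so fast that $\sum_k\epsilon_k\le0.1$ and $\epsilon_{k+1}\le\epsilon_k/n_k$.

By polynomial interpolation in $|x|^2$, some $p_k\in H$ has margin one on the origin, the circle and the first $k-1$ triples. It does not depend on $n_k$. By (4),

$$Q(1,n_k)\le4(1+\|p_k\|)\epsilon_k+\|p_k\|^2/n_k,$$

which is at most $\ln n_k/n_k$ if $n_k$ is large enough.

With probability tending to one, a sample of size $n_k$ contains the origin, the whole $k$-th triple, no point of a later triple, and at least $n_k/2$ points of the circle. Condition on such a pattern of counts. By Lemmas 4.1 and 4.2 and (10), the expected error on the circle is at least $1.9/\ln n_k$, provided that $n_k$ is large and then $\delta_k$ is small. There are finitely many patterns, and the circle has probability at least $0.8$. This proves the second inequality for large $k$. □

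The construction needs two dimensions. On the line, the variation diminishing property of the Gaussian kernel prevents it.

**Proposition 4.1** *Let $d=1$ and $n\ge2$. Suppose that, outside a set of probability $\epsilon$, the labels agree with a function that has $r_0$ sign changes. Then $Q(\infty,n-1)\le4\epsilon+2r_0/n$. In particular, $Q(\infty,n)\to0$ for every noise-free distribution on the line.*

*Proof.* Suppose that the sorted training labels change sign $r$ times. By (2), $\hat p/\gamma$ is a sum of real exponentials whose coefficients change sign at most $r$ times. It therefore has at most $r$ real zeros (Karlin, 1968). Each label change uses one, so there are no others. Applying this to the reduced samples, we see that a leave-one-out error requires a neighbor with the opposite label. There are at most $2r$ such errors, and $Er\le r_0+2\epsilon n$. The last assertion follows by approximating the positive class with a finite union of intervals. □

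## 5 Leave-one-out upper bounds

We return to a general ball or sphere $A$, with $\mu$ and $\kappa$ as in Section 3.1.

**Theorem 5.1** *Let $P=(1-\epsilon)P_0+\epsilon P_1$ be noise-free. Assume that the input distribution of $P_0$ is at most $b\mu$, and that $yp(x)\ge1$ holds $P_0$-almost surely for some $p\in H$. Nothing further is assumed about $P_1$. For every $C\in(0,\infty]$ and $n\ge\max(2,\|p\|)$, the expected fraction of margin vectors among $n$ examples is at most*

$$B_d\,\epsilon+\frac{B'}{\ln n},\tag{11}$$

*where $B_d$ depends only on $d$, and $B'$ only on $A$ and $b$. In particular, (11) bounds $Q(\infty,n-1)$.*

For the uniform distribution on the unit sphere, both terms are necessary when $\epsilon$ is small and $n\ge\epsilon^{-1}\ln(1/\epsilon)$. The second is forced by Theorem 4.1. The first is forced by letting $P_1$ put randomly chosen labels on very many points off the sphere.

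The proof compares two solutions. We show that their difference is nearly $\gamma$ times a polynomial of moderate degree. Such a function cannot be almost zero on a large set, so the two solutions cannot both stay close to the margin there.

We may assume that $n$ is large in terms of $A$ and $b$. Condition on which examples come from $P_1$, and on their values. Call them *exceptional*, and let $m$ be their number. Let $T,T'$ be independent samples of size $n-m$ from $P_0$. Let $f$ and $f'$ be the solutions obtained from $T$ and $T'$, each joined with the same exceptional examples. Put $h=f-f'$. Let $a$ and $a'$ be the sums of the coefficients in (2) over $T$ and $T'$. Finally, let $k$ be the least odd integer with

$$k^\kappa\ge\kappa!\,m+B_1n/\ln n,$$

where $B_1\ge1$ is fixed by the next lemma. Then $n^{1/(2\kappa)}\le k\le n^2$.

Lemma 3.1 of Zhang (2003) bounds the change in a solution from above by a dual coefficient. We need a bound in the other direction, which is proved in Appendix C.

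**Lemma 5.1** *There are constants $B_1=B_1(A,b)$ and $B_2=B_2(d)$ such that, for large $n$, with probability at least $1-1/n$,*

$$\|h\|\ge n^{-B_2k}(a+a').$$

Choose an integer $B_3=B_3(d)$ such that $l=B_3k$ satisfies $l^{l/6}\ge4n^{B_2k}$. Put $\theta=n^{-1/(96\kappa)}$. The next lemma is a standard symmetrization estimate, proved in Appendix D.

**Lemma 5.2** *There is an integer $B_4=B_4(d)$ with the following property. Let $s=B_4k^\kappa$, and fix a measurable function $r(x,y)$. For large $n$, with probability at least $1-1/n$, every set*

$$\{(x,y):x\in A,\ |r(x,y)+G(x)|\le t\},\qquad\deg G\le l,\ t\ge0,$$

*that contains at least $s$ examples of $T$ has $P_0$-probability greater than $\theta$.*

*Proof* of Theorem 5.1. Expand $\|h\|^2=\langle f-f',h\rangle$ using (2). An exceptional example contributes $(\alpha_i-\alpha_i')y_ih(x_i)$. This is at most zero, because a larger margin never has a larger coefficient. Hence

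$$\|h\|^2\le(a+a')\sup_A|h|.\tag{12}$$

Call $T$ *bad* if it contains at least $s$ margin vectors of $f$, and similarly for $T'$. Define the residual $r_f(x,y)=(f(x)-y)/\gamma(x)$. Let $\zeta_f$ be the least $t\ge0$ with $P_0(|r_f|\le t)\ge\theta$, and put $Z_f=\{|r_f|\le\zeta_f\}$. This set is determined by $T$, and $P_0(Z_f)\ge\theta$.

Apply Lemma 5.1. Apply Lemma 5.2 to $T$ with $r=r_{f'}$, and to $T'$ with $r=r_f$; this is allowed by independence. All three conclusions hold with probability at least $1-3/n$. Suppose that they hold and that both samples are bad. Then $a>0$, so $h\ne0$.

Write $h=\gamma F$ and $\tau=l^{-l/3}\|h\|$. By (6), $|F-F_l|\le\tau$ on $A$. By (12) and Lemma 5.1,

$$\sup_A|F|\ge n^{-B_2k}\|h\|\ge4l^{l/6}\tau.$$

Thus $\sup_A|F_l|\ge3l^{l/6}\tau$, whereas $|F_l|\le5\tau$ at points of $A$ where $|F|\le4\tau$. Inequality (7) gives

$$P_0(|F|\le4\tau)\le2bB\,l^{-1/12}\le2bB\,\theta^4.\tag{13}$$

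Since $r_f=r_{f'}+F$, we have $|r_{f'}+F_l|\le\tau$ at every margin vector in $T$. By Lemma 5.2, this inequality holds on a set of probability greater than $\theta$. On that set $|r_f|\le2\tau$, so $\zeta_f\le2\tau$. In the same way, $\zeta_{f'}\le2\tau$. Therefore $|F|\le4\tau$ on $Z_f\cap Z_{f'}$, and (13) bounds the probability of this intersection.

Let $\pi(x,y)$ be the probability that $T$ is bad and $(x,y)\in Z_f$. The Cauchy–Schwarz inequality and the independence of $T,T'$ give

$$\theta^2\Pr(T\text{ bad})^2\le\int\pi^2\,dP_0=E\big[1_{\{T,T'\text{ bad}\}}P_0(Z_f\cap Z_{f'})\big]\le2bB\theta^4+\frac3n.$$

So $T$ is bad with probability $O(\theta)$. The conditional expected number of margin vectors is at most $m+s+O(n\theta)$. We have $s\le3^\kappa B_4(\kappa!\,m+B_1n/\ln n)$ and $Em=\epsilon n$. This proves (11), with a coefficient of $\epsilon$ that depends only on $d$. When $C=\infty$, every support vector is a margin vector, and (3) applies. □

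Because $B_d$ does not depend on $A$ or $b$, we can remove all assumptions on the density and on the boundary between the classes.

**Corollary 5.1** *Let $P$ be noise-free. Assume that its inputs have a density with respect to Lebesgue measure on $R^d$, or surface measure on a sphere. If $C_n\in(0,\infty]$ and $nC_n\to\infty$, then $Q(C_n,n)\to0$. The expected fraction of support vectors also tends to zero.*

*Proof.* Given $\epsilon>0$, choose compact subsets of the two classes, of total probability at least $1-\epsilon$, on which the density is bounded. Let $P_0$ be $P$ conditioned on their union. By the Weierstrass theorem, $\gamma$ times some polynomial has margin one on this union. Theorem 5.1 bounds the upper limit of the expected fraction of margin vectors by $B_d\epsilon$. This fraction therefore tends to zero.

Any other support vector has $\alpha_i=C<\infty$. The optimality conditions give

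$$\sum_i\alpha_i=\|\hat p\|^2+C\sum_i(1-y_i\hat p(x_i))_+,$$

which is at most twice the minimum in (1). The expected fraction of these other support vectors is thus at most

$$\inf_{p\in H}\Big[2E(1-yp(x))_++\frac{\|p\|^2}{Cn}\Big].$$

This tends to zero, since $H$ is dense in $L_1$ of the input distribution (Steinwart and Christmann, 2008, Theorem 4.63). Finally, apply (3) with $n+1$ examples. □

## 6 Summary

For the Gaussian kernel, the soft margin rate $\epsilon+1/n$ does not extend to the optimal margin method. A circle and four points give expected error $(2+o(1))/\ln n$. When the well separated part of the data has a bounded density on a ball or a sphere, $\epsilon+1/\ln n$ is also an upper bound, up to constants. Regularization can thus save exponentially many examples without any label noise, although it is not needed for consistency on noise-free problems with a density.

The lower bound uses extremely close points and the exact solution of the optimization problem. We have not estimated how small $\delta$ must be. The upper bound depends on the Remez inequality, which fails for general measures. It remains open whether the Gaussian optimal margin method is consistent for every noise-free distribution on $R^d$ when $d\ge2$.

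## A Proof of Lemma 3.1

Identify the circle with $R/Z$. Put $\xi=\eta/4$ and $N=\lfloor(1-2\xi)\nu\rfloor$, so that $(1-\xi)N\ge(1-\eta)\nu$ for large $n$. For an integer $L\le N/2$, divide the circle into $LN$ equal cells. Call a finite set *$(L,N)$-dense* if it misses at most $(1-\xi)L$ of any $2L^2$ consecutive cells. For fixed $L$, the sample fails to be dense with probability at most

$$LN\,2^{2L^2}e^{-(1-\xi)n/N}\to0.$$

We claim that some $L$ has the following property for all $N\ge2L$: a real trigonometric polynomial of degree at most $(1-\xi)N$ that is nonnegative on an $(L,N)$-dense set has nonnegative integral. By Farkas' lemma, such a set carries nonnegative weights that integrate all these polynomials exactly. This proves the lemma.

Suppose that the claim fails. Take counterexamples $p$, with $\int p<0$, along a sequence $L\to\infty$. Let $w\ge0$ be a Jackson kernel of degree less than $\xi N$, with $\int w=1$ and $\int_{-1/2}^{1/2}N|u|w(u)\,du\le c$. Here $c$ depends only on $\xi$. Fix $M\ge1$. The average over $t$ of

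$$\int_{-1/2}^{1/2}\big[Mp(t+u)+(N|u|-c)|p(t+u)|\big]w(u)\,du$$

is negative. Choose $t$ for which this integral is negative. Let $q(u)$ be a positive multiple of $p(t+u/N)w(u/N)$, normalized so that, with integrals over $[-N/2,N/2)$,

$$\int|q|=1,\qquad M\int q+\int|u||q|\le c.\tag{14}$$

The function $q$ has frequencies $j/N$ with $|j|<N$, and its coefficients have modulus at most $1/N$. Thus $|q(u)|\le2e^{2\pi|\mathrm{Im}\,u|}$ for complex $u$. Also, the sum of $q$ over $N$ consecutive points at unit spacing equals $\int q$.

By Montel's theorem, a subsequence converges locally uniformly to an entire function $q_M$. Since $\int|u||q|\le c+M$, the functions $q1_{[-N/2,N/2)}$ converge in $L_1(R)$ as well. Hence $q_M$ satisfies (14) on $R$, and

$$\sum_{j\in Z}q_M(u+j)=\int q_M\quad\text{for almost every }u.\tag{15}$$

Every compact subset of $\{q_M<0\}$ is eventually covered by missed cells within one block of $2L^2$ cells. In the variable $u$, these cells have length $1/L$. So $\{q_M<0\}$ has measure at most $1-\xi$.

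We now use shifted equispaced rules, an idea familiar from the extremal problem of Babenko (1984). For $u$ in a subset of $[0,1)$ of measure at least $\xi$, every term in (15) is nonnegative. Therefore $\int q_M\ge0$. Then (14) gives $\int|u||q_M|\le c$ and $\int q_M\le c/M$.

Let $M\to\infty$ and apply the same compactness argument. The limit $q_\infty$ is entire, satisfies (15), and has $\int|q_\infty|=1$ and $\int q_\infty=0$. Its negative set has measure at most $1-\xi$. On a set of $u$ of positive measure, the terms in (15) are nonnegative and sum to zero. So $q_\infty$ vanishes on a set of positive measure, and hence everywhere. This is a contradiction. □

## B Proof of Lemma 4.1

Put $\phi=|x|^2\gamma$, so that $\|\phi\|^2=2d$. If $f(0)=0$ and $\nabla f(0)=0$, then $\Delta f(0)=\langle f,\phi\rangle$. Consider the constraints

$$f(0)=0,\quad\nabla f(0)=0,\quad\Delta f(0)\le-4d,\quad f(x_i)\ge0\ \ (i\le n).\tag{16}$$

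They say that $f=-t\phi+g'$, where $t\ge2$, $g'\in H_1$ and $g'(x_i)\ge te^{-1/2}$. Since $\phi\perp H_1$, their unique solution of least norm is $f_*$.

The simplex satisfies $\sum_ju_j=0$ and $\frac1{d+1}\sum_ju_ju_j^T=I/d$. Taylor's formula gives

$$\frac1{d+1}\sum_jf(\delta u_j)=f(0)+\frac{\delta^2}{2d}\Delta f(0)+O(\delta^3\|f\|).\tag{17}$$

The function $f_\delta=\delta^2\hat p_\delta$ has least norm subject to

$$f(0)\ge\delta^2,\qquad f(\delta u_j)\le-\delta^2,\qquad f(x_i)\ge\delta^2.\tag{18}$$

Fix $t>0$ and let $f=f_*+t(2|x|^2-1)\phi$. This function is strictly positive at each $x_i$. Its values at the points $\delta u_j$ are $O(\delta^2)$, with average $-(2+t)\delta^2+O(\delta^3)$. There is a vector $v=O(\delta)$ such that adding $(v\cdot x)\gamma$ makes all these values equal to their average. Then $f+(v\cdot x+\delta^2)\gamma$ satisfies (18) for small $\delta$. Letting $\delta\to0$ and then $t\to0$, we get $\limsup\|f_\delta\|\le\|f_*\|$.

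Conversely, (18) and this norm bound give $f_\delta(0)\to0$ and $\nabla f_\delta(0)\cdot u_j\le O(\delta)$ for every $j$. The $u_j$ span $R^d$ and sum to zero, so $\nabla f_\delta(0)\to0$. By (17), $\Delta f_\delta(0)\le-4d+O(\delta)$. Every weak limit point therefore satisfies (16) and has norm at most $\|f_*\|$. It must equal $f_*$. The norm bound turns weak convergence into strong convergence. □

## C Proof of Lemma 5.1

In this appendix, the constants in $n^{O(k)}$ and in degree bounds $O(k)$ depend only on $d$. A factor $c^k$, with $c$ depending on $A$ and $b$, is at most $n^k$ for large $n$.

*Peak polynomials.* There is $\Lambda=\Lambda(A)$ with the following property. For every nonzero positive measure $w$ supported on at most $n$ points of $A$, there are an atom $z$ and a polynomial $\Phi$ such that

$$\deg\Phi=O(k),\quad|\Phi|_1\le n^{O(k)},\quad\int\Phi\,dw\ge\frac{w(A)}n,\quad\Phi(x)\le0\text{ for }|x-z|\ge\frac\Lambda k.\tag{19}$$

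To see this, let $R$ be the diameter of $A$ and put $v=k(x-z)/R$. Choose the atom $z$ that maximizes the mass $M$ of the cube $|v|_\infty\le1$. Then $M\ge w(A)/n$, and every unit cube in the variable $v$ has mass at most $M$.

Since $k$ is odd, $u(t)=\sin(k\arcsin t)/(kt)$ is a polynomial, with $|u|_1\le3^k$. On $[-1,1]$ it satisfies $|u(t)|\le\min(1,1/(k|t|))$, and $u(t)\ge2/\pi$ for $|t|\le1/k$. Let $U(x)=\prod_{i=1}^du(v_i/k)^4$. Then $\int U\,dw\ge(2/\pi)^{4d}M$. Summing over unit cubes gives $\int|v|^2U\,dw\le c(d)M$. So $\Phi=(\Lambda^2/R^2-|v|^2)U$ satisfies (19) for large $\Lambda$.

*Removing the labels and the exceptional examples.* Let $G$ be the Taylor polynomial of $p/\gamma$ of degree $k$. Since $\|p\|\le n$, we have $|G|_1\le e^{d/2}n$, and (6) gives $yG(x)\ge1/2$ almost surely under $P_0$.

Since $\binom{k+\kappa}\kappa>m$, some polynomial $q$ of degree at most $k$ in the first $\kappa$ coordinates vanishes at all exceptional inputs and has $|q|_1=1$. It does not depend on $T$ or $T'$. By (7) and (8), $|q|\ge n^{-10k}$ outside a set of $\mu$-measure $n^{-4}$.

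Choose $B_1$ so large that every ball of radius $2\Lambda/k$ has $P_0$-probability at most $\ln n/(16\kappa n)$. Union bounds and a binomial tail bound show that, with probability $1-o(1/n)$:

- $|q|\ge n^{-10k}$ at all inputs of $T\cup T'$;
- these inputs are at mutual distances at least $n^{-5}$;
- every ball of radius $2\Lambda/k$ centered at an input of $T$ contains at most $\ln^2n$ inputs of $T$.

Assume these events and that $a>0$. Define the positive measure

$$w=\sum_{i\in T}\alpha_iy_iG(x_i)q(x_i)^2\gamma(x_i)\,\delta_{x_i},$$

and define $w'$ from $T'$ in the same way. The mass $W$ of $w$ is at least $n^{-O(k)}a$. For every polynomial $\Psi$, the reproducing property gives

$$\langle h,\gamma Gq^2\Psi\rangle=\int\Psi\,dw-\int\Psi\,dw'.$$

By (5), we obtain $\|h\|\ge n^{-O(k)}a$ as soon as we find $\Psi$ with

$$\deg\Psi=O(k),\quad|\Psi|_1\le n^{O(k)},\quad\int\Psi\,dw\ge n^{-O(k)}W,\quad\Psi\le0\text{ on }T'.\tag{20}$$

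*Finding a gap in $T'$.* We run the following procedure for at most $J=\lceil\sqrt k\rceil$ steps, starting from $E_0=\emptyset$. It does not use $T'$. At step $j$, let

$$\Pi_j(x)=\prod_{z\in E_{j-1}}|x-z|^2.$$

If $\int\Pi_j\,dw\le\frac12n^{-5k}W$, stop. Otherwise apply (19) to the measure $\Pi_jw$, obtaining $z_j$ and $\Phi_j$. Form $E_j$ by adding to $E_{j-1}$ all inputs of $T$ within distance $2\Lambda/k$ of $z_j$.

At every step, $\deg\Pi_j\le2J\ln^2n\le k$, and $\Pi_j\ge n^{-5k}$ on $T'$. If the stopping condition is met, $\Psi=n^{-5k}-\Pi_j$ satisfies (20).

Otherwise we obtain $J\ge n^{1/(4\kappa)}$ centers. Since $z_j\notin E_{j-1}$, the balls of radius $\Lambda/k$ around them are disjoint. By (9), the probability that $T'$ meets all of them is at most $\exp(-n^{1/(8\kappa)})$. If it misses the $j$-th ball, then $\Psi=\Phi_j\Pi_j$ satisfies (20).

Thus $\|h\|\ge n^{-O(k)}a$ with probability $1-o(1/n)$; the inequality is trivial when $a=0$. Exchanging $T$ and $T'$ gives the same bound for $a'$. □

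## D Proof of Lemma 5.2

We may assume $s\le n$. Draw $N=\lfloor s/\theta\rfloor$ further examples from $P_0$. Suppose that some set in the class has probability at most $\theta$ and contains at least $s$ examples of $T$. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $2s$ of the new examples.

Condition on the pooled sample, so that $T$ is a uniformly chosen subset of it. Each set in the class is the intersection of two nonnegativity sets of functions from a linear space of dimension $V\le2(l+1)^\kappa+1$. By Sauer's lemma, the class has at most $(N+n+1)^{2V}\le n^{4V}$ traces on the pooled sample.

Consider a trace of size $t$. The event above requires at least $j=\max(s,t-2s)$ of its elements to belong to $T$. Since $t\le3j$, this has probability at most

$$\binom tj(n/N)^j\le(8n/N)^j\le\theta^{s/2}.$$

The last inequality holds for large $n$ because $s\ge n/\ln n$. The total failure probability is at most $2n^{4V}\theta^{s/2}$. This is at most $1/n$ when $B_4$ is large enough in terms of $d$. □
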